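# A SHORT CONVERGENCE PROOF FOR THE REGULARIZED CONTINUOUS LINEARIZATION METHOD OF THE FOURTH ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vasiljev, Nedić and Jaćimović proved that their fourth-order regularized linearization method converges to the normal solution of a solvable convex problem in a Hilbert space, uniformly over the admissible errors in the data. Their theorem assumes Lipschitz gradients, Slater's condition, suitably matched parameters and the existence of the trajectory. We give a short, self-contained proof under weaker conditions on the parameters. It reduces the theorem to one first-order differential inequality and uses neither Lagrange multipliers nor the curve of Tikhonov minimizers.

**Keywords:** Continuous linearization method, Tikhonov regularization, Lyapunov function.

## 1. INTRODUCTION

Let $U_0$ be a closed convex subset of a real Hilbert space $H$, and let $J,g_1,\dots,g_m$ be Fréchet differentiable functions on $H$. We study the problem

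$$J(u)\to\inf,\qquad u\in U=\{u\in U_0:\ g_i(u)\le 0,\ i=1,\dots,m\},\tag{1}$$

under the assumption

$$J_*=\inf_{U}J>-\infty,\qquad U_*=\{u\in U:\ J(u)=J_*\}\ne\emptyset.\tag{2}$$

Only approximations $g_i(u,t)$, $J'(u,t)$, $g_i'(u,t)$, $t\ge0$, of $g_i(u)$, $J'(u)$, $g_i'(u)$ are available. For this situation Vasiljev, Nedić and Jaćimović [8] regularized the method of [4] as follows (see [7] for an earlier regularized linearization method):

$$\beta_4(t)u^{iv}+\beta_3(t)u'''+\beta_2(t)u''+u'+u=P_{U(u,t)}\,[u-\gamma(t)T'(u,t)],\qquad t\ge0,\tag{3}$$

$$u(0)=u_0,\quad u'(0)=u_1,\quad u''(0)=u_2,\quad u'''(0)=u_3,\tag{4}$$

$$U(u,t)=\{z\in U_0:\ g_i(u,t)+\langle g_i'(u,t),z-u\rangle\le\theta(t)(1+\|u\|^2),\ i=1,\dots,m\}.\tag{5}$$

Here $P$ is the metric projection and $u_0,\dots,u_3\in H$ are arbitrary. The vector $T'(u,t)=J'(u,t)+\alpha(t)u$ approximates the gradient $Q'(u,t)$ of the Tikhonov function

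$$Q(u,t)=J(u)+\tfrac12\alpha(t)\|u\|^2 .$$

By a solution we mean a $C^3$ function with locally absolutely continuous third derivative that satisfies (4) and, almost everywhere, (3). On the exceptional null set, $u^{iv}$ is defined by (3). As in [8], the existence of the trajectory is assumed.

The only earlier convergence proof known to us is that of [8]. It compares $u(t)$ with the minimizer of $Q(\cdot,\tau)$ at a second time $\tau$, applies the Kuhn–Tucker theorem to two auxiliary problems, and bounds one family of multipliers. The outcome is a fourth-order differential inequality in four scalar functions, whose analysis is taken from another paper [6].

We compare $u(t)$ directly with the solution of least norm and collect all the total derivatives into one quadratic form. Its positivity follows from the stability of a cubic polynomial, and a single integration then finishes the proof.

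The ingredients have the following origins. The comparison with the solution of least norm follows the treatment of the first-order subgradient flow by Cominetti, Peypouquet and Sorin [1]; see also [3, Theorem 2.2] and, for second-order systems, [2]. Moving towards a Slater point to restore feasibility is a standard device; see [5]. The feasibility calculation in Step 1 is that of [8], and identity (18) is a regrouping of formula (26) there. Constructing a Lyapunov function by integration by parts, and finding its sign along a stable linear equation, is the classical path-integral technique associated with Brockett; see Willems and Trentelman [9]. Our contribution is to combine these ideas for (3)–(5). No result of the cited papers is used in the proof.

## 2. CONDITIONS FOR CONVERGENCE

The following statement contains Theorem 1 of [8], as we check immediately after it. For $m=0$ it applies to the fourth-order projection-gradient method of [6].

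**Theorem 1.** *Assume the following.*

*1) The set $U_0$ is closed and convex, (2) holds, and $J,g_1,\dots,g_m$ are convex and Fréchet differentiable on $H$, with*

$$\|J'(u)-J'(v)\|\le L\|u-v\|,\qquad \|g_i'(u)-g_i'(v)\|\le L\|u-v\|,\qquad u,v\in H.\tag{6}$$

*Moreover, there is a point $u_c\in U_0$ with*

$$g_i(u_c)<0,\qquad i=1,\dots,m.\tag{7}$$

*2) For all $u\in H$, $t\ge0$ and $i=1,\dots,m$,*

$$\begin{gathered}|g_i(u,t)-g_i(u)|\le\delta(t)(1+\|u\|^2),\\ \max\{\|J'(u,t)-J'(u)\|,\ \|g_i'(u,t)-g_i'(u)\|\}\le\delta(t)(1+\|u\|).\end{gathered}\tag{8}$$

*3) The functions $\alpha,\gamma>0$ and $\delta,\theta\ge0$ are continuous on $[0,\infty)$, and*

$$\beta_i\in C^1[0,\infty),\qquad \beta_i>0,\qquad\int_0^\infty|\beta_i'|\,dt<\infty,\qquad i=2,3,4,\tag{9}$$

$$\lim_{t\to\infty}\Big(\alpha+\gamma+\frac\delta\theta+\frac\theta\alpha\Big)=0,\qquad\int_0^\infty\alpha\gamma\,dt=\infty.\tag{10}$$

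*The limits $\beta_{i\infty}=\lim_{t\to\infty}\beta_i(t)$ are positive and satisfy*

$$\beta_{2\infty}<1,\quad \beta_{2\infty}^2+\beta_{4\infty}>2\beta_{3\infty},\quad \beta_{3\infty}^2>2\beta_{2\infty}\beta_{4\infty},\quad \beta_{2\infty}\beta_{3\infty}>\beta_{4\infty}.\tag{11}$$

*Finally,*

$$\delta(t)\max\{3+3\|u_c\|,\ 5+\|u_c\|\}\le2\theta(t),\qquad t\ge0.\tag{12}$$

*Let $u_*$ be the normal solution, that is, the point of least norm in $U_*$. Then there is a function $\omega$ with $\omega(t)\to0$ as $t\to\infty$, independent of the approximations in (8), such that*

$$\|u(t)-u_*\|+\sum_{i=1}^4\|u^{(i)}(t)\|\le\omega(t)\tag{13}$$

*for every solution of (3)–(5) defined on $[0,t]$. In particular, for solutions on $[0,\infty)$ the left side of (13) tends to zero, uniformly in the choice of approximations.*

Conditions 1), 2) and (12) are among the hypotheses of [8], as are the required continuity and sign conditions. There the $\beta_i$ are smooth and nonincreasing with positive limits, which gives (9). Condition (11) is required there with $3\beta_{4\infty}$ in place of $\beta_{4\infty}$ in its last inequality. It is also assumed in [8] that

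$$\alpha+\gamma+\frac{\delta}{\theta}\to0,\qquad\frac{\theta}{\alpha^4\gamma^3}\to0,\qquad\frac{|\gamma'|}{\alpha\gamma^2}\to0 .$$

The first two relations give $\theta/\alpha\to0$. The third gives $\alpha\gamma\ge-(\ln\gamma)'$ for large $t$, so $\int_0^\infty\alpha\gamma\,dt=\infty$ because $\gamma\to0$. Thus (10) holds too. The remaining hypotheses of [8] are not needed.

For example, condition 3) is satisfied by $\beta_2=1/2$, $\beta_3=1/10$, $\beta_4=1/200$ and

$$\alpha=(1+t)^{-a},\quad\gamma=(1+t)^{-b},\quad\theta=(1+t)^{-p},\quad\delta=k(1+t)^{-q},$$

where $a,b>0$, $a+b\le1$, $a<p<q$, and $k>0$ is small. The corresponding example in [8] requires $a+b<2/5$ and $4a+3b<p$.

**Proof.** Put

$$x=u-u_*,\qquad X=(x,x',x'',x''')\in H^4,\qquad y=\beta_4x^{iv}+\beta_3x'''+\beta_2x''+x',\qquad z=u+y.$$

Then (3) reads $z=P_{U(u,t)}[u-\gamma T'(u,t)]$. The letters $c,C$ denote positive constants that may change from line to line. These constants, all terms $o(\cdot)$ as $t\to\infty$, and the thresholds implied by "large $t$" depend only on problem (1) and the parameters. They never depend on the approximations or on the solution.

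*Step 1. Feasibility and bounded time intervals.* Let $v\in H$. By (8), the expression $g_i(u,t)+\langle g_i'(u,t),v-u\rangle$ differs from $g_i(u)+\langle g_i'(u),v-u\rangle$ by at most

$$\delta\big[1+\|u\|^2+(1+\|u\|)\|v-u\|\big].\tag{14}$$

Since $2\|u\|\le1+\|u\|^2$, this is at most $\frac\delta2\big[3+3\|v\|+(5+\|v\|)\|u\|^2\big]$. For $v\in U$, convexity gives $g_i(u)+\langle g_i'(u),v-u\rangle\le g_i(v)\le0$. Hence $u_c\in U(u,t)$ for all $t$ by (12), and $u_*\in U(u,t)$ for large $t$ because $\delta/\theta\to0$.

In particular the projection is well defined, and $\|z-u_c\|\le\|u-\gamma T'(u,t)-u_c\|$. On any interval $[0,s]$, (6) and (8) therefore give $\|y\|\le C_s(1+\|x\|)$, and so $\|X'\|\le C_s(1+\|X\|)$. By Gronwall's inequality, $X$ and $x^{iv}$ are bounded on $[0,s]$ by a constant that depends on $s$ and on (4), but not on the approximations or the solution.

*Step 2. A lower bound for $Q$.* Let $G(v)=\max\{0,g_1(v),\dots,g_m(v)\}$. We claim that, uniformly in $v\in U_0$,

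$$Q(v,t)\ge Q(u_*,t)-C\,G(v)-o(\alpha).\tag{15}$$

Fix $\varepsilon>0$. The set $K=\{v\in U:\|v\|^2\le\|u_*\|^2-\varepsilon\}$ is weakly compact and disjoint from $U_*$. As $J$ is weakly lower semicontinuous, $J\ge J_*+\eta$ on $K$ for some $\eta>0$. Thus $Q(v,t)\ge Q(u_*,t)$ on $K$ for large $t$, while $Q(v,t)\ge Q(u_*,t)-\varepsilon\alpha/2$ on $U\setminus K$. Since $\varepsilon$ is arbitrary,

$$Q_*(t):=\inf_{v\in U}Q(v,t)=Q(u_*,t)-o(\alpha).$$

Next choose $\sigma>0$ with $g_i(u_c)\le-\sigma$ for all $i$. For $v\in U_0$, the point $(\sigma v+G(v)u_c)/(\sigma+G(v))$ lies in $U$. Convexity of $Q$ then gives

$$\sigma\,[Q(v,t)-Q_*(t)]\ge-G(v)\,[Q(u_c,t)-Q_*(t)].$$

The last bracket is bounded above, because $Q_*\ge J_*$ and $\alpha$ is bounded. This proves (15).

*Step 3. The projection inequality.* Write $N=1+\|x\|^2+\|y\|^2$, and note that $\delta+\theta=o(\alpha)$. By (6), $g_i(z)\le g_i(u)+\langle g_i'(u),y\rangle+\frac L2\|y\|^2$. Since $z\in U(u,t)$, the error bound (14) with $v=z$ yields

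$$G(z)\le\tfrac L2\|y\|^2+o(\alpha)N.$$

Strong convexity of $Q$ and the Lipschitz continuity of its gradient give

$$\begin{aligned}\langle Q'(u,t),x\rangle&\ge Q(u,t)-Q(u_*,t)+\tfrac\alpha2\|x\|^2,\\ \langle Q'(u,t),y\rangle&\ge Q(z,t)-Q(u,t)-\tfrac{L+\alpha}2\|y\|^2.\end{aligned}$$

Add these inequalities and apply (15) with $v=z$. By (8), replacing $Q'$ by $T'$ costs at most $\delta(1+\|u\|)\|x+y\|\le C\delta N$. Hence

$$\langle T'(u,t),x+y\rangle\ge\tfrac\alpha2\|x\|^2-C\|y\|^2-o(\alpha)N.$$

For large $t$ we have $u_*\in U(u,t)$. As $z-u_*=x+y$, the variational characterization of the projection gives $\langle y+\gamma T'(u,t),x+y\rangle\le0$. Consequently, for large $t$,

$$\langle y,x+y\rangle\le C\gamma\|y\|^2-\tfrac14\alpha\gamma\|x\|^2+o(\alpha\gamma).\tag{16}$$

*Step 4. The Lyapunov function.* Integration by parts of the left side of (16) leads to the following quadratic form in $X$:

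$$\begin{aligned}V={}&\tfrac12\|x\|^2+\langle x,\beta_2x'+\beta_3x''+\beta_4x'''\rangle+(\beta_2-\tfrac12\beta_3)\|x'\|^2\\&+(2\beta_3-\beta_4)\langle x',x''\rangle+2\beta_4\langle x',x'''\rangle+(\beta_2\beta_3-\beta_4)\|x''\|^2\\&+2\beta_2\beta_4\langle x'',x'''\rangle+\beta_3\beta_4\|x'''\|^2.\end{aligned}\tag{17}$$

Suppose first that the $\beta_i$ are constant, and put $\beta_1=1$. For an arbitrary function $x$, differentiation gives

$$V'=\langle x,y\rangle+\beta_2\|x'\|^2+(2\beta_3-\beta_4)\|x''\|^2+2\beta_2\beta_4\|x'''\|^2+2\sum_{1\le i<j\le4}\beta_i\beta_j\langle x^{(i)},x^{(j)}\rangle .$$

The final sum consists of the mixed terms of $\|y\|^2$. Therefore

$$V'=\langle y,x+y\rangle-D,\tag{18}$$

where

$$D=(1-\beta_2)\|x'\|^2+(\beta_2^2+\beta_4-2\beta_3)\|x''\|^2+(\beta_3^2-2\beta_2\beta_4)\|x'''\|^2+\beta_4^2\|x^{iv}\|^2 .$$

Now take $\beta_i=\beta_{i\infty}$. By (11), all four coefficients of $D$ are positive. We show that the real symmetric $4\times4$ matrix of the form $V$ is positive definite.

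The polynomial $\beta_4\lambda^3+\beta_3\lambda^2+\beta_2\lambda+1$ is positive at $0$ and, by (11), negative at $-\beta_3/\beta_4$. So it has a root between these points. The other two roots then have negative sum and positive product. Thus all three roots have negative real part.

Let $\xi$ be a real-valued solution of $\beta_4\xi^{iv}+\beta_3\xi'''+\beta_2\xi''+\xi'=0$ with an arbitrary nonzero initial vector. Its derivatives decay exponentially, so $\xi$ has a limit $\xi_\infty$. Along $\xi$, identity (18) reads $V'=-D$, and hence

$$V\big|_{t=0}=\tfrac12\xi_\infty^2+\int_0^\infty D\,dt>0,$$

since both terms vanish only if $\xi\equiv0$. This proves positive definiteness.

We return to the trajectory of (3) and the variable coefficients $\beta_i(t)$. By continuity, the matrix of $V$ is uniformly positive definite for large $t$. Applying this to each coordinate in an orthonormal basis of $H$, and using the positivity of the coefficients of $D$, we get for large $t$

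$$c\|X\|^2\le V\le C\|X\|^2,\qquad D\ge c\sum_{i=1}^4\|x^{(i)}\|^2.\tag{19}$$

*Step 5. Integration.* The coefficients of $V$ are polynomials in the bounded functions $\beta_i(t)$. By (19), differentiating them adds at most $hV$ to the right side of (18), where $h=C\sum_{i=2}^4|\beta_i'|$ is integrable by (9). Since $\gamma\to0$ and $\alpha\gamma\to0$, (19) also gives, for large $t$,

$$C\gamma\|y\|^2\le\tfrac12D,\qquad \tfrac12D+\tfrac14\alpha\gamma\|x\|^2\ge c\,\alpha\gamma V.$$

Inserting (16) into (18), we obtain for almost all large $t$

$$V'\le(h-c\,\alpha\gamma)V+o(\alpha\gamma).\tag{20}$$

Given $\varepsilon>0$, choose $s$ so that (20) holds for $t\ge s$ with its last term at most $\varepsilon c\,\alpha\gamma$. Then

$$V(t)\le\exp\Big(\int_0^\infty h\,d\tau\Big)\Big[V(s)\exp\Big(-c\int_s^t\alpha\gamma\,d\tau\Big)+\varepsilon\Big],\qquad t\ge s.$$

Step 1 bounds $V(s)$ uniformly, and $\int_s^\infty\alpha\gamma\,d\tau=\infty$. Hence $V\to0$ uniformly, and so does $X$.

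Finally, (16) gives $(1-C\gamma)\|y\|^2\le\|x\|\,\|y\|+o(1)$. Therefore $y$ tends to zero uniformly, and so does

$$x^{iv}=(y-x'-\beta_2x''-\beta_3x''')/\beta_4 .$$

The estimates at time $t$ involve the solution only on $[0,t]$. We may thus define $\omega(t)$ as the supremum of the left side of (13) over all admissible approximations and all solutions on $[0,t]$, with value $0$ if there are none. It is finite by Step 1 and tends to zero. ∎

## 3. THE STOPPING RULE

The uniform bound (13) also justifies the stopping rule of [8] for data with a fixed error level. Let $g_{i\Delta}(u)$, $J'_\Delta(u)$, $g'_{i\Delta}(u)$ be approximations that satisfy (8) with a number $\Delta\in(0,\delta(0))$ in place of $\delta(t)$. Use them in (3)–(5), with parameters and initial values independent of $\Delta$, and stop at

$$t(\Delta)=\sup\{t:\ \delta(s)>\Delta\ \text{ for }0\le s\le t\}.\tag{21}$$

This time is finite because $\delta(t)\to0$.

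**Theorem 2.** *Let conditions 1) and 3) of Theorem 1 hold, and let $\delta(t)>0$ for all $t$. If $w_\Delta$ is a solution of the process just described on $[0,t(\Delta)]$, then*

$$\|w_\Delta(t(\Delta))-u_*\|\le\omega(t(\Delta))\to0\qquad\text{as }\Delta\to0.$$

Positivity of $\delta(t)$ is not stated explicitly in [8]. We include it because $t(\Delta)$ can never pass a zero of $\delta$.

**Proof.** On $[0,t(\Delta)]$ we have $\Delta\le\delta(t)$. So the given approximations, continued by the exact data for $t>t(\Delta)$, satisfy (8), and (13) applies. Since $\delta$ is positive and continuous, $t(\Delta)\to\infty$ as $\Delta\to0$. ∎

## 4. CONCLUSION

The convergence theorem of [8], including its uniformity assertion, follows from the projection inequality (16) and the identity (18). The argument also explains the conditions (11): the first three make $D$ positive, and the fourth gives the stability from which the positivity of $V$ follows. No monotonicity or differentiability of $\alpha$ and $\gamma$ is needed, and the requirement $\theta=o(\alpha^4\gamma^3)$ is relaxed to $\theta=o(\alpha)$.
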